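# The Lower Functions of the Oscillation Modulus of Empirical Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stute (1982) proved that the maximal standardized increment $T_n$ of the uniform empirical process, over windows of order $a_n$, is almost surely equivalent to $\sqrt{2\ln a_n^{-1}}$. We give a necessary and sufficient series test for $T_n\le x_n$ to occur infinitely often. It holds for both forms of his statistic, for every sequence $a_n$ admitted by his theorem, and for all thresholds with $x_n\sqrt{na_n}$ nondecreasing. The test is stated in terms of the distribution function of $T_n$. Under slightly stronger growth conditions on $a_n$ we evaluate its terms for $x_n\sim\sqrt{2\ln a_n^{-1}}$.

## 0. Introduction and Main Results

Let $\xi_1,\xi_2,\dots$ be independent random variables with a common continuous distribution function. After the probability integral transformation they are uniform on $[0,1]$, and we assume this throughout. Write $N_n(I)$ for the number of $i\le n$ with $\xi_i\in I$. The empirical process and its oscillation modulus are
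$$\alpha_n(t)=n^{-1/2}\big(N_n((0,t])-nt\big),\qquad \omega_n(a)=\sup_{|t-s|\le a}|\alpha_n(t)-\alpha_n(s)|.$$
For $0<a_n<1$ put
$$L_n=\ln a_n^{-1},\qquad \lambda_n=na_n,\qquad \theta_n=\sqrt{L_n/\lambda_n}.$$
Following Stute (1982), we call $(a_n)$ a *bandsequence* if $a_n\downarrow0$, $\lambda_n\uparrow\infty$, $\theta_n\to0$ and $L_n/\ln\ln n\to\infty$. Fix $0<\underline c\le\bar c<\infty$, and let $T_n$ denote either of the statistics
$$S_n=\sup_{\underline ca_n\le t-s\le\bar ca_n}\frac{|\alpha_n(t)-\alpha_n(s)|}{\sqrt{t-s}},\qquad W_n=\frac{\omega_n(a_n)}{\sqrt{a_n}} .$$
Stute's Theorems 0.1 and 0.2 say that for every bandsequence
$$T_n/\sqrt{2L_n}\to1\quad\text{a.s.}\tag{0.1}$$
Later work has gone in two directions.

I. *Wider scope.* Mason, Shorack and Wellner (1983) treated the boundary cases $a_n=c\ln n/n$ and $a_n=(\ln n)^{-c}$. Deheuvels and Mason (1992) proved a functional version of (0.1). Mason (2004) extended it to local empirical processes, and Varron (2008) made that extension uniform in the bandwidth.

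II. *Higher precision.* Berthet (1997, 2005, 2010) obtained rates in the functional law, in several cases exact ones. Limit distributions of related scan statistics are given by Kabluchko (2007) and by Ying and Zhou (2019). For Brownian motion there is the upper-class test of Chung, Erdős and Sirao (1959), and the upper and lower classes of large increments were studied by Révész (1982) and Grill (1991).

We know of no result that decides, for a given threshold $x_n$, whether $T_n\le x_n$ infinitely often. This is the exact form of the lower half of (0.1), and it is the subject of this paper. Upper functions are not considered. The model for an answer is the criterion of Robbins and Siegmund (1972) and Klass (1984, 1985) for maxima of independent variables. Their maxima are monotone in $n$, whereas $T_n$ fluctuates and its family of windows changes with $n$.

For $u>0$ define
$$r_n(u)=\frac{L_n}{n}\,\frac{u^2}{1+\theta_nu}.$$

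**THEOREM 0.1.** *Let $(a_n)$ be any bandsequence, and let $x_n>0$ be such that $x_n\sqrt{na_n}$ is eventually nondecreasing. Put $p_n=\mathbb P(T_n\le x_n)$ and $\mu_n=\ln(e/p_n)$. Then $\mathbb P(T_n\le x_n\ \text{i.o.})$ equals $0$ or $1$ according as*
$$\sum_n r_n(\mu_n)\,p_n\tag{0.2}$$
*converges or diverges. Terms with $p_n=0$ are read as zero. The divergence half needs no monotonicity of the thresholds.*

The lower half of (0.1) corresponds to $x_n=(1-\varepsilon)\sqrt{2L_n}$. The number $1/r_n(\mu_n)$ plays the role of the duration of a visit below the threshold. The weight $r_n(\mu_n)$ has order $L_n\mu_n^2/n$ when $\theta_n\mu_n\le1$, and order $\mu_n\sqrt{a_nL_n/n}$ otherwise. In the second regime a visit is typically ended by a single new observation. Regular borderline thresholds have $\mu_n\asymp\ln\ln n$, so the change takes place at $na_n\asymp\ln n\,(\ln\ln n)^2$, inside the range of Stute's theorem.

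To evaluate the series, let $G(\ell)=\mathbb P(|\zeta-\ell|>x\sqrt\ell)$, where $\zeta$ is Poisson with mean $\ell$. Put
$$m_n(x)=\begin{cases}\dfrac{x^4}{4}\displaystyle\int_{\underline ca_n}^{\bar ca_n}G(nv)\,\frac{dv}{v^2}&\text{for }S_n,\ \underline c<\bar c,\\[3mm] x^2G(\bar c\lambda_n)/(\bar ca_n)&\text{for }S_n,\ \underline c=\bar c,\\[1mm] Hx^2G(\lambda_n)/a_n&\text{for }W_n.\end{cases}$$
Here, with independent standard Brownian motions $B$ and $B'$,
$$H=\lim_{z\to\infty}z^{-1}e^{-z/2}\,\mathbb E\sup_{v,v'\ge0,\ v+v'\le z}e^{B(v)+B'(v')}\in[1,\infty)\tag{0.3}$$
is a Pickands-type constant of the kind used by Zholud (2008) for Brownian increments.

**THEOREM 0.2.** *In addition to the assumptions of Theorem 0.1, let $x_n\sim\sqrt{2L_n}$ and, for large $n$,*
$$L_n\ge(\ln\ln n)^6,\qquad na_n\ge L_n(\ln\ln n)^8.\tag{0.4}$$
*Then $\mathbb P(T_n\le x_n\ \text{i.o.})$ equals $0$ or $1$ according as*
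$$\sum_n\frac{L_n}{n}\,\big(1+m_n(x_n)\big)^2e^{-m_n(x_n)}$$
*converges or diverges.*

Write $\ln_k$ for the $k$-fold iterated logarithm.

**COROLLARY 0.3.** *Let $a_n=n^{-\gamma}$ with $0<\gamma<1$. In the three cases above let $K_n$ be, respectively,*
$$(\underline c^{-1}-\bar c^{-1})L_n^{3/2}/\sqrt\pi,\qquad 2\bar c^{-1}\sqrt{L_n/\pi},\qquad 2H\sqrt{L_n/\pi}.$$
*Then*
$$\tfrac12T_n^2\le L_n+\ln K_n-\ln\big(2\ln_2n+3\ln_3n+\beta\ln_4n\big)$$
*holds infinitely often with probability one if $\beta\le1$, and with probability zero if $\beta>1$.*

Section 1 collects facts about Poisson variables. Section 2 studies a Poisson model at a fixed sample size. Theorem 0.1 is proved in Section 3, and the other two results in Section 4.

Reading the weight as an inverse duration follows the clumping heuristic of Aldous (1989). Bounding correlations by resampling part of the data is the device used in the theory of noise sensitivity (Benjamini, Kalai and Schramm (1999)). Section 4 is a quantitative form of the double-sum method of Pickands (1969). Its constant $1/4$ is familiar from Siegmund and Venkatraman (1995) and Kabluchko (2007).

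## 1. Two Auxiliary Lemmas

We often drop the index $n$. The letters $c,C$ denote positive constants that may change from line to line, and all estimates are for large $n$. Note that $\theta\lambda=\sqrt{\lambda L}$, $\theta^2a=L/n$ and $L\le\ln n$. Every positive power of $a$ is eventually smaller than every power of $1/\ln n$. Also $1\le a_k/a_n\le n/k$ for $k\le n$.

**LEMMA 1.1.** *Let $\zeta$ be Poisson with mean $\ell\asymp\lambda$, let $\sigma=\pm1$, and put $V=\sigma(\zeta-\ell)$ and $h(y)=(1+y)\ln(1+y)-y$. For $z\asymp\theta\lambda$,*
$$\mathbb P(V>z)=\frac{\sqrt\ell}{z\sqrt{2\pi}}\,e^{-\ell h(\sigma z/\ell)}\big(1+O(\theta+1/L)\big).\tag{1.1}$$
*For any fixed $c',C'>0$,*
$$\mathbb P(V=v+1)\ge(1-C\theta)\,\mathbb P(V=v)\qquad(v\le C'\theta\lambda),\tag{1.2}$$
$$\mathbb P(V>z+1)\le e^{-c\theta}\,\mathbb P(V>z)\qquad(z\ge c'\theta\lambda),\tag{1.3}$$
$$\mathbb P(V>z-y)\le Ce^{C\theta y}\,\mathbb P(V>z)\qquad(z\le C'\theta\lambda,\ y\ge0).\tag{1.4}$$
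*The oscillation $D$ of a centered homogeneous Poisson process, over an interval with any mean count $\ell>0$, satisfies*
$$\mathbb P(D>z)\le4\exp\big(-cz^2/(\ell+z)\big).\tag{1.5}$$

Formula (1.1) is Cramér's theorem (Petrov (1975), Chapter VIII), and (1.5) is the maximal form of Bernstein's inequality. Inequalities (1.2) and (1.3) follow from $\mathbb P(\zeta=k+1)/\mathbb P(\zeta=k)=\ell/(k+1)$. Iterating (1.2) about $1/\theta$ times gives $\mathbb P(V=v)\le C\theta\,\mathbb P(V>v)$, and hence (1.4).

Let $\tau_1<\tau_2<\cdots$ be the arrival times of a unit Poisson process independent of the sample. The points $(\tau_i,\xi_i)$ form a unit Poisson process on $[0,\infty)\times[0,1]$. Put
$$\Pi_\tau(I)=\#\{i:\tau_i\le\tau,\ \xi_i\in I\},\qquad \bar\Pi_\tau(I)=\Pi_\tau(I)-\tau|I|.$$
Thus $N_k=\Pi_{\tau_k}$. Let $\mathscr F_\tau$ be generated by the points with $\tau_i\le\tau$.

**LEMMA 1.2.** *Let $\Gamma$ be a set of point configurations on an interval $J$ with $|J|\asymp a$, and let $P(\tau)=\mathbb P(\Pi_\tau|_J\in\Gamma)$. If $a\theta|\tau-n|\le1$, then*
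$$|P(\tau)-P(n)|\le Ca\theta|\tau-n|\,(P(n)+a^5).$$

PROOF. In this range $\tau\sim n$. Differentiating the Poisson weights gives
$$P'(\tau)=\tau^{-1}\mathbb E\big[\bar\Pi_\tau(J);\ \Pi_\tau|_J\in\Gamma\big].$$
Split the expectation at $|\bar\Pi_\tau(J)|=K\theta\lambda$ with $K$ large. By (1.5) and the Cauchy–Schwarz inequality, $|P'(\tau)|\le Ca\theta(P(\tau)+a^5)$. Now apply Gronwall's inequality. □

## 2. The Poisson Model

We first restrict the thresholds. Fix $0<\eta<1$ and take $\lfloor1/(\bar ca)\rfloor$ disjoint intervals of length $\bar ca$. Apply (1.1) to each, and condition on $\Pi_n([0,1])=n$, as in Lemma 2.9 of Stute (1982). This gives
$$\mathbb P\big(T_n\le(1-\eta)\sqrt{2L}\big)\le C\sqrt n\exp(-ca^{-\eta})\le a.$$
Together with (0.1), it follows that there are $\eta_n\to0$ with
$$\mathbb P\big(T_n\le(1-\eta_n)\sqrt{2L}\big)\le a,\qquad \mathbb P\big(T_n\le(1+\eta_n)\sqrt{2L}\big)>\tfrac12.\tag{2.1}$$
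Call $x$ *central* if $|x/\sqrt{2L}-1|\le\eta_n$. In this section $x$ is central, and all estimates are uniform in $x$.

When $T_n=W_n$, set $\underline c=1/2$ and $\bar c=1$. An interval $I=(t',t]$ is *admissible* if $\underline ca\le|I|\le\bar ca$. Put $b(I)=x\sqrt{n|I|}$ for $S_n$, and $b(I)=x\sqrt\lambda$ for $W_n$. In both cases $b(I)\ge x\sqrt{n|I|}$, with equality when $|I|=\bar ca$. For $\sigma=\pm1$ let
$$Z(I,\sigma)=\sigma\bar\Pi_n(I)-b(I).$$
An admissible pair $(I,\sigma)$ with $Z>0$ is an *exceedance*. By right continuity, the suprema below may be taken over fixed countable families.

Let $M=\lceil(\varepsilon a)^{-1/2}\rceil$, where $\varepsilon>0$ is a small constant. Divide $[0,1]$ into $M$ equal *blocks*, and each block into $M$ equal grid intervals. A *cell* $\gamma$ consists of the admissible pairs with a given sign $\sigma$ whose endpoints lie in two given grid intervals. Its *core* $I_\gamma$ is the interval between these two. Then
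$$X_\gamma:=\sup_\gamma Z=V_\gamma-R_\gamma,\qquad V_\gamma=\sigma\bar\Pi_n(I_\gamma),$$
where $R_\gamma$ depends only on the points over the two grid intervals. By (1.5), $\varepsilon$ can be fixed so that
$$\mathbb P\big(c\theta\lambda\le R_\gamma\le C\theta\lambda\big)\ge1-a^5.\tag{2.2}$$
The same argument with arbitrarily fine subdivisions of the grid, combined with (1.1), gives
$$\mathbb P(X_\gamma>y)\le a^{1-o(1)}\qquad(|y|\le\sqrt\lambda).\tag{2.3}$$

Let $X$ be the supremum of $Z$ over the admissible pairs in the first block, and put
$$q(y)=\mathbb P(X>y),\qquad q=q(0),\qquad \nu=Mq.$$
The $O(M)$ cells of a block split into boundedly many classes, in each of which the cells depend on disjoint intervals. A single interval of length $\bar ca$ has $Z>y$ with probability $a^{1+o(1)}$. Therefore, summing over the cells of the block,
$$q(y)\asymp\sum_\gamma\mathbb P(X_\gamma>y)=a^{1/2+o(1)}\qquad(|y|\le\sqrt\lambda).\tag{2.4}$$

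Let $A^\circ$ be the event that no block contains an exceedance. Put
$$\Delta=\sqrt n\,a^{-1/8},\qquad\Omega_0=\{|\tau_k-k|\le\Delta\text{ for all }k\le n\}.$$
Then $a\theta\Delta=a^{3/8}\sqrt L$, and Kolmogorov's inequality gives $\mathbb P(\Omega_0^c)\le a^{1/4}$.

**LEMMA 2.1.** *We have $\mathbb P(A^\circ)=e^{-\nu}+O(a^{1/3})$ and $\mathbb P(\{T_n\le x\}\,\triangle\,A^\circ)\le a^{1/5}$.*

PROOF. The first claim follows from $\mathbb P(A^\circ)=(1-q)^M$ and $Mq^2=a^{1/2+o(1)}$.

On $\Omega_0$, both $N_n$ and $\Pi_n$ lie between $\Pi_{n-\Delta}$ and $\Pi_{n+\Delta}$. For each cell, the configurations $\pi$ with $\sigma(\pi(I)-n|I|)>b(I)$ for some $(I,\sigma)$ in the cell form a monotone set. By Lemma 1.2 and (2.3), the probability that exactly one of $\Pi_{n\pm\Delta}$ belongs to this set is at most $a^{11/8-o(1)}$. There are $O(1/a)$ cells. The $O(M)$ cells not contained in a block contribute at most $a^{1/2-o(1)}$.

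For $W_n$ we must also remove the intervals shorter than $a/2$. Lemma 2.4 of Stute (1982) states that $\mathbb P(\omega_n(a')>s\sqrt{a'})\le C_\delta a'^{-1}\exp(-s^2(1-\delta)^5/2)$ for fixed $0<\delta<1$, small $a'$ and $C_\delta\le s\le c_\delta\sqrt{na'}$. It gives $\mathbb P(\omega_n(a/2)>x\sqrt a)\le a^{1-o(1)}$. □

The next lemma controls the law of $X$ down to the scale of one observation.

**LEMMA 2.2.** (a) *If $X'$ is the maximum of $Z$ over a finite family of admissible pairs in the first block, then $\mathbb P(0<X'\le y)\le C\theta yq$ for all $y\ge1$.*

(b) *For integers $1\le y\le2/\theta$, we have $\mathbb P(-y<X\le0)\ge c\theta yq$.*

PROOF. Order the finite family, and put $d(y)=\mathbb P(y<X'\le y+1)$. Suppose that $(I,\sigma)$ is the first maximizer. Add a uniform point to $I$ if $\sigma=1$, and delete a random point of $I$ if $\sigma=-1$. This raises $Z(I,\sigma)$ by one and every other value by at most one, so $(I,\sigma)$ remains the first maximizer.

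Hence the conditional probability that $(I,\sigma)$ is the first maximizer, given $\sigma\bar\Pi_n(I)=v$, is nondecreasing in $v$. Use (1.2) and sum over the pairs to get
$$d(y+1)\ge(1-C\theta)\,d(y)\qquad(|y|\le\sqrt\lambda).\tag{2.5}$$
For $0\le y\le1/\theta$ it follows that
$$q\ge\sum_{0\le i\le1/\theta}d(y+i)\ge c\,d(y)/\theta.$$
This proves (a) for $y\le1/\theta$, and for larger $y$ it is trivial.

By monotone passage to the limit, (2.5) also holds with $X$ in place of $X'$. Let $k=\lceil K/\theta\rceil$ and $-2/\theta\le y\le0$. Conditioning on $R_\gamma$ and using (1.3) and (2.2), we obtain
$$\mathbb P(X_\gamma>y)\le e^{-cK}\,\mathbb P(X_\gamma>y-k)+a^5.$$
By (2.4), a large fixed $K$ therefore gives $q(y-k)\ge2q(y)$. Thus $\sum_{i=1}^kd(y-i)\ge q$, and (2.5) yields $d(y)\ge c\theta q$. Summation proves (b). □

Let $\tilde\Pi$ be the sum of $\Pi_{n-j}$ and an independent Poisson process of intensity $j$. A tilde indicates that $\tilde\Pi$ replaces $\Pi_n$. The quantity
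$$\rho_j=q^{-1}\mathbb P(X>0,\tilde X>0)=q^{-1}\mathbb E\big[\mathbb P(X>0\mid\mathscr F_{n-j})^2\big]$$
is nonincreasing in $j$.

**LEMMA 2.3.** *We have*
$$1-\rho_j\ge c\theta\min(aj,\sqrt{aj})\quad(j\le n/L),\qquad\rho_j\le Ce^{-cLj/n}\quad(j\le n/2).$$

PROOF. Let $1\le j\le n/L$, so that $aj\le\theta^{-2}$, and put $y=\lceil\sqrt{aj}\rceil$. Given $\Pi_n$ with $-y<X\le0$, choose a pair with $Z(I,\sigma)>-y$. Then $\bar\Pi_n(I)=O(\theta\lambda)$.

Conditionally, $\tilde\Pi(I)-\Pi_n(I)$ is a Poisson variable with mean $j|I|$ minus an independent binomial variable with parameters $\Pi_n(I)$ and $j/n$. Its mean is $O(\theta aj)=O(\sqrt{aj})$, and its variance is of order $aj$. So $\sigma(\tilde\Pi(I)-\Pi_n(I))\ge y$ with probability at least $c\min(1,aj)$. For large $aj$ this follows from the Berry–Esseen theorem. For bounded $aj$, let one of the two variables equal $y$ and the other zero. On this event $\tilde X>0$. By Lemma 2.2(b),
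$$q(1-\rho_j)=\mathbb P(X\le0<\tilde X)\ge c\theta yq\min(1,aj),$$
which is the first claim.

For the second claim put $\pi_\gamma=\mathbb P(X_\gamma>0\mid\mathscr F_{n-j})$. Then $q\rho_j\le\sum_{\gamma,\gamma'}\mathbb E\pi_\gamma\pi_{\gamma'}$. Pairs of cells depending on disjoint intervals contribute $O(q^2)$, and each cell overlaps boundedly many others. Hence
$$q\rho_j\le Cq^2+C\sum_\gamma\mathbb E\pi_\gamma^2.$$
Conditioning on $R_\gamma$ as well, Jensen's inequality gives $\mathbb E\pi_\gamma^2\le\mathbb P(V_\gamma>R_\gamma,\ \tilde V_\gamma>R_\gamma)$. Here $R_\gamma$ is independent of $(V_\gamma,\tilde V_\gamma)$.

Fix $z\asymp\theta\lambda$ and put $w=zj/(2n)\asymp\theta aj$. By (1.3),
$$\mathbb P(V_\gamma>z+w)\le Ce^{-c\theta^2aj}\,\mathbb P(V_\gamma>z).$$
Given $V_\gamma=v\in(z,z+w]$, the variable $\tilde V_\gamma$ has mean $(1-j/n)v\le z-w$ and variance $O(aj)$. By Bernstein's inequality it exceeds $z$ with probability at most $e^{-c\theta^2aj}$. With (2.2) we conclude that
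$$\mathbb E\pi_\gamma^2\le Ce^{-cLj/n}\,\mathbb P(X_\gamma>0)+a^5.$$
Now use (2.4) and $q\le e^{-L/3}$. □

**LEMMA 2.4.** *Let $0\le j\le n$ and $E\in\mathscr F_{n-j}$. Then*
$$|\operatorname{Cov}(1_E,1_{A^\circ})|\le C\sqrt{\mathbb P(E)e^{-\nu}}\,\big(1+jr_n(\nu)\big)^{-2}+Ca^c.$$
*For $j\ge n/2$ the first term may be omitted.*

PROOF. The covariance is at most $\sqrt{\mathbb P(E)v_j}$ in absolute value, where $v_j=\operatorname{Var}\mathbb P(A^\circ\mid\mathscr F_{n-j})$. Since the blocks are independent,
$$v_j=(1-2q+\rho_jq)^M-(1-q)^{2M}\le e^{-\nu}\min(1,\nu\rho_j)\,e^{-\nu(1-\rho_j)}+O(a^{1/3}).$$
Write $r=r_n(\nu)$, so that $r\le a\min(\theta\nu,\theta^2\nu^2)$.

For $j\le n/L$, Lemma 2.3 gives $\nu(1-\rho_j)\ge c\min(jr,\sqrt{jr})$. For $n/L<j\le n/2$ we have $1-\rho_j\ge c$ by monotonicity, and so
$$\nu\rho_je^{-\nu(1-\rho_j)}\le C\nu e^{-c\nu}e^{-cLj/n}\le C(1+\nu^2Lj/n)^{-4}.$$
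In both cases $v_j\le Ce^{-\nu}(1+jr)^{-4}+O(a^{1/3})$. For $j\ge n/2$ we have $\rho_j\le Ca^c$, and hence $v_j\le Ca^c$. □

## 3. The Series Test

Put $A_k=\{T_k\le x_k\}$. The convergence half rests on the following maximal inequality.

**LEMMA 3.1.** *Let $x_k\sqrt{\lambda_k}$ be eventually nondecreasing, and fix $K>0$. There is $C_K$ such that, for large $n$,*
$$\mathbb P\Big(\bigcup_{n-j\le k\le n}A_k\Big)\le C_Ke^{-u}$$
*whenever $1\le u\le\min(\mu_n,3\ln\ln n)$ and $0\le j\le K/r_n(u)$.*

PROOF. Constants may now depend on $K$. We may assume that $u$ exceeds a large constant. Note that $j=O(n/L)$.

Put $x=\max(x_n,(1-\eta_n)\sqrt{2L})$. By (2.1), $x$ is central and $\mathbb P(T_n\le x)\le e^{1-u}$. Lemma 2.1 then gives $\nu\ge u-2$. We shall find events $E_1,\dots,E_M$ of equal probability, with $E_i$ determined by the points over the $i$th block, such that
$$\Omega_0\cap\bigcup_{n-j\le k\le n}A_k\subset\bigcap_iE_i,\qquad \mathbb P(E_1)\le1-q(1-C/u).\tag{3.1}$$
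This suffices, because the required probability is then at most $\exp(-\nu(1-C/u))+a^{1/4}\le Ce^{-u}$.

Write $b_k$ for the boundary belonging to $(k,a_k,x_k)$, and put $j'=j+\Delta$. If $I$ is admissible at stage $n$, let $I_k\supset I$ have length $\max(|I|,\underline ca_k)$. Then $I_k$ is admissible at stage $k$, and $|I_k|/a_k\le|I|/a$. The monotonicity assumptions give
$$k|I_k|\le n|I|,\qquad b_k(I_k)\le b(I).\tag{3.2}$$

*Case 1: $\theta u\le1$.* Put $s=1/(\theta u)\ge1$ and $\delta=\underline c(a_{n-j}-a)$. Then
$$a\Delta\le s,\qquad aj'\le Cs^2,\qquad\theta aj'\le Cs,\qquad n\delta\le Caj\le Cs^2.\tag{3.3}$$
Let $E_i$ be the event that, for some $k\in[n-j,n]$ and some $\tau$ with $|\tau-k|\le\Delta$,
$$\big|\Pi_\tau(I)-k|I|\big|\le b_k(I)$$
for all $I$ in the $i$th block that are admissible at stage $k$. The inclusion in (3.1) is clear. It remains to prove
$$\mathbb P(E_1,\ X>0)\le Cq/u=C\theta sq.$$

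By (2.3), an exceedance ending within distance $a$ of the right end of the block has probability $o(q/u)$. Let $\Omega_1$ be the event that $|\bar\Pi_n(I)|\le C\theta\lambda$ for all admissible $I$. For large $C$, (1.5) gives $\mathbb P(\Omega_1^c)=o(q/u)$. By monotone convergence it is enough to bound $\mathbb P(E_1\cap\Omega_1,\ X'>0)$ uniformly, where $X'$ is the maximum over a finite family of the remaining pairs.

Order this family by right endpoints. Let $C_0$ be a large constant and $y\in\{C_0s,2C_0s,4C_0s,\dots\}$. On $\{X'>y\}$ let $(I,\sigma)$ be the first pair with $Z>y$, and let $t$ be its right endpoint. Put $J=(t,t+\delta]$, which lies in the block, and
$$D_1=\sup_{|\tau-n|\le j'}|\bar\Pi_\tau(I)-\bar\Pi_n(I)|,\qquad D_2=\sup_{\tau\le2n}\ \sup_{J'\subset J}|\bar\Pi_\tau(J')|,$$
where $J'$ runs over intervals. Form $I_k$ by extending $I$ to the right, so that $I_k\setminus I\subset J$. On $E_1$, by (3.2), there are $k$ and $\tau$ with
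$$\sigma\big(\Pi_\tau(I_k)-k|I_k|\big)\le b(I)<\sigma\bar\Pi_n(I)-y.$$
Thus $y<D_1+D_2+Ca\Delta$. For large $C_0$, one of $D_1,D_2$ exceeds $y/3$.

Given $\Pi_n$, the arrival times of its points are independent and uniform on $[0,n]$, and the later arrivals are Poisson. Doob's inequality and (3.3) give, on $\Omega_1$,
$$\mathbb E(D_1^2\mid\Pi_n)\le C\big(aj'+(\theta aj')^2\big)\le Cs^2.$$
Hence, by Lemma 2.2(a),
$$\mathbb P(\Omega_1,\ y<X'\le2y,\ D_1>y/3)\le C\theta qs^2/y.\tag{3.4}$$

The event $\{X'\le2y\}$ depends on the points over $J$, so $D_2$ needs a different argument. The choice of $(I,\sigma)$ depends only on the points up to position $t$. Given this choice, the points over $J$ form a Poisson process independent of all other points. In particular the law of $D_2$ does not depend on the choice, and two applications of Doob's inequality bound its second moment by $Cn\delta\le Cs^2$.

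Replace the points over $J$ by an independent copy, and denote the resulting variables by $X^*$ and $D_2^*$. Conditionally on $X'>y$:

- $X^*$ has the conditional law of $X'$ and is independent of $D_2$;
- $D_2^*$ is independent of the original process, and $D_2^*\le y$ with probability at least $1/2$;
- $y<X^*\le X'+D_2+D_2^*$.

Let $D$ have the law of $D_2$ and be independent of $X'$. Using Lemma 2.2(a) again,
$$\begin{aligned}\mathbb P(y<X'\le2y,\ D_2>y/3)&\le2\,\mathbb P(y<X'\le10D,\ D>y/3)\\&\le C\theta q\,\mathbb E[D;\,D>y/3]\le C\theta qs^2/y.\end{aligned}\tag{3.5}$$
Sum (3.4) and (3.5) over $y$, and add $\mathbb P(0<X'\le C_0s)\le C\theta sq$. This proves (3.1).

*Case 2: $\theta u>1$.* Now $\lambda\le9L(\ln\ln n)^2$. Hence $L\sim\ln n$ and $\theta L\ge c\ln n/\ln\ln n$. Moreover $a\theta j'\le C/u\le1$. Let $E_i$ be the event that
$$\Pi_{n-j'}(I)\le n|I|+b(I)$$
for all admissible $I$ in the $i$th block. On $\Omega_0$ we have $\Pi_{n-j'}(I)\le N_k(I_k)$, so the inclusion in (3.1) follows from (3.2).

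Let $q^-$ be the probability of an exceedance with $\sigma=-1$ in the first block. Apply Lemma 1.2 to each cell with $\sigma=1$ and use (2.4). This gives
$$\mathbb P(E_1^c)\ge q-q^--Cq/u.$$
It remains to show $q^-\le q/u$. By (1.1), (2.4) and $h(y)=y^2/2-y^3/6+O(y^4)$,
$$q\ge cML^{-1/2}\exp(-x^2/2+c\theta L).$$
For an exceedance with $\sigma=-1$, round the endpoints inward to multiples of $1/n$. The resulting interval $I'$ satisfies $-\bar\Pi_n(I')>x\sqrt{n|I'|}-2$. The lower Poisson tail is sub-Gaussian, so this has probability at most $Ce^{-x^2/2}$. There are $O(M\lambda^2)$ such intervals. Therefore
$$q^-/q\le C(\ln n)^5e^{-c\ln n/\ln\ln n}\le1/u.\qquad\square$$

PROOF OF THEOREM 0.1. We shall use two elementary facts. For $u'\ge u\ge1/2$ and fixed $\kappa>0$,
$$r_n(u)\le r_n(u'),\qquad r_n(u')e^{-\kappa u'}\le Cr_n(u)e^{-\kappa u}.\tag{3.6}$$
Also, $\sum_nr_n(3\ln\ln n)(\ln n)^{-3}<\infty$. In particular, the terms of (0.2) with $p_n\le(\ln n)^{-3}$ have a finite sum.

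*Convergence.* Put $u_n=\min(\mu_n,3\ln\ln n)$ and $w_n=r_n(u_n)$. Then $\sum w_ne^{-u_n}<\infty$ and $L_n/(2n)\le w_n\to0$. Cut the large integers into consecutive runs $\mathcal B_i$ with
$$1\le\sum_{n\in\mathcal B_i}w_n\le2.$$
Since $L_n\to\infty$, we have $|\mathcal B_i|=o(\min\mathcal B_i)$. So for large $i$ the functions $r_n(\cdot)$, $n\in\mathcal B_i\cup\mathcal B_{i+1}$, agree within a factor $2$.

Let $n_i$ maximize $u_n$ on $\mathcal B_i$. Let $v_i$ be the largest $v\in[1,u_{n_i}]$ with $|\mathcal B_i|\,r_{n_i}(v)\le8$. It exists because $|\mathcal B_i|\,r_{n_i}(1)\le4$. We claim that
$$e^{-v_i}\le C\sum_{n\in\mathcal B_i}w_ne^{-u_n}.$$
This is clear if $v_i=u_{n_i}$. Otherwise $|\mathcal B_i|\,r_{n_i}(v_i)=8$, and each $n\in\mathcal B_i$ with $u_n>v_i$ has $w_n\ge4/|\mathcal B_i|$. At least half of the indices therefore satisfy $u_n\le v_i$. For these, (3.6) gives $w_ne^{-u_n}\ge ce^{-v_i}/|\mathcal B_i|$, which proves the claim. Thus $\sum e^{-v_i}<\infty$.

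With $v=\min(v_i,v_{i+1})$ we have $n_{i+1}-n_i\le C/r_{n_{i+1}}(v)$. Lemma 3.1 yields
$$\mathbb P\Big(\bigcup_{n_i\le k\le n_{i+1}}A_k\Big)\le C(e^{-v_i}+e^{-v_{i+1}}),$$
and the Borel–Cantelli lemma applies.

*Divergence.* If $\limsup p_n>0$, the assertion follows from Fatou's lemma and the Hewitt–Savage law. So let $p_n\to0$. We keep only large indices with $(\ln n)^{-3}\le p_n\le1/2$, and the series still diverges.

For these indices $x_n$ is central by (2.1). Let $A_n^\circ\in\mathscr F_n$ and $\nu_n$ be the corresponding objects of Section 2, and put $r_n=r_n(\nu_n)$. By Lemma 2.1,
$$\mathbb P(A_n^\circ)\sim e^{-\nu_n}\sim p_n,\qquad r_n\asymp r_n(\mu_n),\qquad r_n\le(\ln n)^2/n.$$
Thus $Y_N=\sum_{n\le N}r_n1_{A_n^\circ}$ has $\mathbb EY_N\to\infty$. By Lemma 2.4,
$$\operatorname{Var}Y_N\le C\sum_{n/2\le k\le n\le N}\frac{r_kr_n\sqrt{p_kp_n}}{(1+(n-k)r_n)^2}+C\sum_nr_n(\ln n)^3a_n^c.$$
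The last series converges.

In a term of the first sum, let $l\in\{k,n\}$ be an index with the smaller value of $\nu$. Since $r_k(\cdot)\asymp r_n(\cdot)$, (3.6) bounds this term by $Cr_l^2p_l(1+(n-k)r_l)^{-2}$. Summing over the other index gives at most $Cr_lp_l$. Hence
$$\operatorname{Var}Y_N\le C\,\mathbb EY_N+C.$$
By Chebyshev's inequality and monotonicity, $Y_N\to\infty$ almost surely. Finally, $\sum r_n\mathbb P(A_n\triangle A_n^\circ)<\infty$ by Lemma 2.1. So $\sum r_n1_{A_n}=\infty$ almost surely, and $A_n$ occurs infinitely often. □

## 4. Evaluation of the Series

Assume (0.4), let $x$ be central, and put $\Lambda=(\ln\ln n)^2$. Then
$$\theta\le\Lambda^{-2},\qquad L\ge\Lambda^3,\qquad L^Ce^{-c\Lambda}=o(1/\Lambda).$$
We write $f\approx g$ for $f=g(1+O(1/\Lambda))$. Our aim is $\nu\approx m_n(x)$. Asymptotic equivalence alone would not suffice, since $\nu$ appears in an exponent.

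For $D\subset[-R,R]^2$ and $\kappa\in\{0,1\}$ put
$$\mathcal H_\kappa(D)=e^{-R}\,\mathbb E\sup_{(s,t)\in D}\exp\{B(R+t)+B'(R-s)-\kappa(t-s)/2\}.$$
By independence of increments, this does not depend on $R$ and is invariant under translations along the diagonal. For unbounded $D$ take the supremum over its bounded subsets.

**LEMMA 4.1.** *The limit (0.3) exists and lies in $[1,\infty)$. As $z\to\infty$, uniformly in $z'\ge z/2$,*
$$\mathcal H_1([0,z]^2)=z^2/4+O(z),\qquad\mathcal H_\kappa(\{0\le s=t\le z\})=z+O(1),$$
$$\mathcal H_0(\{0\le s\le z,\ s-z'\le t\le s\})=Hz+O(1).$$

PROOF. Optional stopping and a change of drift give
$$f(z):=\mathbb E\sup_{t\le z}e^{B(t)-t/2}=1+\mathbb E\sup_{t\le z}\big(B(t)+t/2\big)=z/2+O(1).$$
The first quantity in the lemma is $f(z)^2$. The second is $f(2z)$, because after tilting by $e^{B(R)+B'(R)-R}$ the exponent on the diagonal is a Brownian motion with variance $2$ and drift $-1$.

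Let $Q_{s,t}$ be the supremum of $e^{-R+B(R+\cdot)+B'(R-\cdot)}$ over the unit square at $(s,t)$. A Gaussian computation gives
$$\mathbb E\sqrt{Q_{s,t}Q_{s',t'}}\le C\exp\Big(\frac{t-s}4+\frac{t'-s'}4-\frac{|s-s'|+|t-t'|}8\Big).\tag{4.1}$$
Indeed, for single points this is an identity with $C=1$. The oscillations over the unit intervals cost a constant factor, since the corresponding tilt has bounded drift.

The function $g(z)=\mathcal H_0(\{0\le s\le z,\ t\le s\})$ is finite by (4.1). It is monotone and subadditive, so $g(z)/z$ has a limit $H$, and $H\ge1$ by the diagonal case. The difference $2g(z)-g(2z)$ is the expected minimum of the suprema over two adjacent strips. It is bounded by the sum of (4.1) over pairs of squares, one from each strip, and this sum is $O(1)$. Iterating gives $g(z)=Hz+O(1)$.

By (4.1), deleting the part $t<s-z'$ of the strip changes $g(z)$ by $O(1)$, and so does deleting the part $t<0$. The first deletion gives the last assertion. The second leaves a triangle on which $\mathcal H_0$ is $z$ times the expression under the limit in (0.3). □

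From now on we multiply all lengths by $n$, so that $\Pi=\Pi_n$ has unit intensity. Write $G=G_++G_-$, where $G_\sigma(\ell)=\mathbb P(\sigma(\zeta-\ell)>x\sqrt\ell)$. Take $\kappa=1$ for $S_n$ and $\kappa=0$ for $W_n$.

**LEMMA 4.2.** *Fix $\sigma$ and an interval $(v,v+\ell]$ with $\ell\asymp\lambda$; in the case of $W_n$ take $\ell=\lambda$. Put $\vartheta=x/\sqrt\ell$. Let $D\subset[-R,R]^2$ be a polygon or a segment, with $R\asymp\Lambda$. The probability that $Z(I,\sigma)>0$ for some*
$$I=(v+s/\vartheta^2,\ v+\ell+t/\vartheta^2],\qquad(s,t)\in D,$$
*is $G_\sigma(\ell)\big[(1+O(1/\Lambda))\mathcal H_\kappa(D)+O(e^{-\Lambda})\big]$. Moreover, $G_\sigma(\ell')\approx G_\sigma(\ell)$ if $|\ell'-\ell|\le C\Lambda/\theta^2$.*

PROOF. The partial derivatives of $\ell h(\sigma z/\ell)$ in $z$ and $\ell$ are $z/\ell+O(\theta^2)$ and $-z^2/(2\ell^2)+O(\theta^3)$. Let $V$ be as in Lemma 1.1, with mean count $\ell+t/\vartheta^2$. For $y,t=O(\Lambda)$, (1.1) gives
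$$\mathbb P(V>x\sqrt\ell-y/\vartheta)=G_\sigma(\ell)\,e^{y+t/2}\big(1+O(\theta\Lambda+\Lambda^2/L)\big)\approx G_\sigma(\ell)\,e^{y+t/2}.\tag{4.2}$$
Since $\vartheta x\big(\sqrt{\ell+t/\vartheta^2}-\sqrt\ell\big)=t/2+O(\Lambda^2/L)$, the last assertion follows.

All the intervals in question contain $I_0=(v+R/\vartheta^2,\ v+\ell-R/\vartheta^2]$. Put
$$Y=\vartheta\sup_D\big[\sigma\bar\Pi(I\setminus I_0)-b(I)+x\sqrt\ell\,\big].$$
The event of interest is $\{\sigma\bar\Pi(I_0)>x\sqrt\ell-Y/\vartheta\}$, and $Y$ is independent of $\Pi(I_0)$. By (4.2), its conditional probability is $\approx G_\sigma(\ell)e^{Y-R}$ when $|Y|\le K\Lambda$. By (1.4), it is always at most $G_\sigma(\ell)e^{C(|Y|+\Lambda)}$. For each fixed $\beta$ we have $\mathbb Ee^{\beta|Y|}\le e^{C_\beta\Lambda}$. So for large $K$ the event $|Y|>K\Lambda$ contributes $O(e^{-\Lambda})G_\sigma(\ell)$.

By Komlós, Major and Tusnády (1975), a centered unit Poisson process on $[0,t_0]$, $t_0\ge2$, can be coupled with Brownian motion so that their distance exceeds $C\ln t_0+z$ with probability at most $Ce^{-cz}$. Apply this on both sides of $I_0$, with $z$ a large multiple of $\Lambda$. Outside an event of probability $e^{-K\Lambda}$, the variable $Y$ differs from the supremum of the exponent in $\mathcal H_\kappa(D)$ by
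$$O\big(\theta\Lambda+\theta\ln(1/\theta)+\Lambda^2/L\big)=O(1/\Lambda).$$
The exceptional event is handled by the Cauchy–Schwarz inequality and the exponential moments above. □

**LEMMA 4.3.** *Under (0.4), $\nu\approx m_n(x)$ uniformly for central $x$.*

PROOF. Put $w=\Lambda/\theta^2$. For each sign we group the intervals of a block into *tiles*.

If $T_n=S_n$ and $\underline c<\bar c$, tiles are squares of side $w$ in the plane of the two endpoints. By Lemmas 4.1 and 4.2, the probability that $Z>0$ somewhere in a tile, or in a $2\times2$ group of tiles, is $\approx$ the integral over that set of
$$\varphi_\sigma(\ell)=x^4G_\sigma(\ell)/(4\ell^2),$$
where $\ell$ is the length of the interval. This function changes by a bounded factor over a distance $\Lambda w=o(\lambda)$. So the tiles meeting the lines $\ell=\underline c\lambda$ and $\ell=\bar c\lambda$ carry a fraction $O(1/\Lambda)$ of the total.

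In the other two cases, a tile has its left endpoints in an interval of length $w$. The lengths equal $\bar c\lambda$ for $S_n$, and range over $[\lambda-w,\lambda]$ for $W_n$. The probability for a tile is
$$\approx wx^2G_\sigma(\bar c\lambda)/(\bar c\lambda)\qquad\text{or}\qquad\approx Hwx^2G_\sigma(\lambda)/\lambda,$$
respectively. For two adjacent tiles together it is $\approx$ twice as large.

A block has length $n/M$, and its ends affect a fraction $O(a^{1/2})$ of the tiles. In every case, therefore, the sum $\Sigma$ of the tile probabilities over the block and both signs satisfies
$$\Sigma\approx m_n(x)/M=a^{1/2+o(1)}.$$
By Bonferroni's inequalities, it remains to show that pairs of tiles, and for $W_n$ the lengths below $\lambda-w$, contribute $O(\Sigma/\Lambda)$.

Two adjacent tiles of equal sign lie in a group of four or two tiles as above. Their joint probability is at most the sum of the tile probabilities in the group minus the probability for the whole group. This difference is $O(1/\Lambda)$ times a tile probability. Tiles depending on disjoint intervals contribute at most $\Sigma^2$.

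For the remaining terms, cut the families into *pieces* in which each endpoint varies by at most $\theta^{-2}$. Choose $(I,\sigma)$ in a piece and put
$$f=1+\sigma\frac{b(I)}{|I|}1_I,\qquad h_I=|I|\,h\big(\sigma b(I)/|I|\big).$$
The likelihood ratio $\mathcal L$ of the Poisson process with intensity $f$ satisfies
$$\ln\mathcal L=h_I+\big|\ln(1+\sigma b(I)/|I|)\big|\,Z(I,\sigma).$$
An exceedance in the piece therefore forces $\ln\mathcal L\ge h_I-C-C\theta D$, where $D$ is the sum of the oscillations of $\bar\Pi$ over the two endpoint ranges.

For two pieces, $\sqrt{\mathcal L\mathcal L'}$ equals $\exp(-\frac12\int(\sqrt f-\sqrt{f'})^2)$ times the likelihood ratio of the intensity $\sqrt{ff'}=1+O(\theta)$. Under this intensity, $\theta D$ and $\theta D'$ have bounded exponential moments of each fixed order. Hence
$$\mathbb P(\text{both pieces contain exceedances})\le C\exp\Big(-\frac{h_I+h_{I'}}2-\frac12\int(\sqrt f-\sqrt{f'})^2\Big).\tag{4.3}$$
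For nonadjacent tiles, or tiles of opposite signs, the integral is at least $c\theta^2w=c\Lambda$. Each piece overlaps $O(L^2)$ others. By (1.1), the sum of $e^{-h_I}$ over all pieces of all tiles is at most $L^C\Sigma$. These pairs thus contribute at most $L^Ce^{-c\Lambda}\Sigma$.

Finally, for $W_n$ and $|I|\le\lambda-w$ we have $h_I\ge\lambda h(\sigma x/\sqrt\lambda)+c\Lambda$. Taking the two pieces in (4.3) equal shows that these lengths also contribute at most $L^Ce^{-c\Lambda}\Sigma$. Hence $q\approx\Sigma$. □

PROOF OF THEOREM 0.2. Enlarge $\eta_n$ so that $x_n$ is central, and write $m_n=m_n(x_n)$. If $m_n\le4\ln\ln n$, Lemmas 2.1 and 4.3 give $\nu_n=m_n+o(1)$ and $p_n\sim e^{-m_n}$. Moreover $\theta_n\mu_n\to0$, so the terms of the two series are comparable. If $m_n>4\ln\ln n$, both $p_n$ and $e^{-m_n}$ are at most $(\ln n)^{-3}$, and such terms have a finite sum in either series. Apply Theorem 0.1. □

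PROOF OF COROLLARY 0.3. Put $\psi_n=2\ln_2n+3\ln_3n+\beta\ln_4n$ and $x_n^2=2(L_n+\ln K_n-\ln\psi_n)$. The assumptions of Theorem 0.2 hold. Since $\lambda$ is a positive power of $n$, (1.1) gives, for $x=x_n$ and $\ell\asymp\lambda$,
$$G(\ell)=\sqrt{2/\pi}\;x^{-1}e^{-x^2/2}\big(1+O(1/L)\big).$$
In each of the three cases it follows that
$$m_n(x_n)=K_ne^{L-x_n^2/2}\big(1+O(\ln L/L)\big)=\psi_n+o(1).$$
The terms of the series are therefore of order $\big[n\ln n\,\ln_2n\,(\ln_3n)^\beta\big]^{-1}$. Their sum diverges exactly when $\beta\le1$. □
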